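# Private Federated Spectral Clustering with Relative Error on Locally Dense Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering depends on Laplacian eigenvalues that can be polynomially small, whereas private algorithms usually perturb the spectrum additively. We show that relative error is attainable for the Gaussian similarity graph when the data are locally dense. Let $n$ records of any dimension be split among $P$ clients who do not trust the server. Let $r$ be the bandwidth and let $\gamma\le n^{-4}$. We give a three-round, polynomial-time, $(\varepsilon,\delta)$-differentially private protocol that estimates every normalized Laplacian eigenvalue $\lambda$ within $\eta\lambda+\gamma$. It also lets each client compute the spectral embedding of its records, with error governed by the relative eigengap. For $\varepsilon\le1$, it suffices that each record has

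$$\frac{\sqrt P}{\varepsilon}\exp\Big(O\big(\theta\sqrt{\ln(1/\gamma)}\big)\Big)\cdot\mathrm{poly}\Big(\frac1\eta,\ln\frac1\gamma,\ln\frac1\delta\Big)$$

records within distance $\theta r$, for some $\theta\ge0$. For clients of equal size and $\delta\ll1/n$, we prove that the factor $\sqrt P/\varepsilon$ and the order of the exponent are necessary, up to the trivial cap of order $n$. The lower bound holds for every protocol that publishes a clustering rule, with any number of rounds.

## 1 Introduction

Spectral clustering compares all pairs of records, which makes it difficult to run on data held by separate clients. Qiao, Ding and Fan [2023] addressed this with FedSC. The clients jointly learn landmarks $Z$ and encode their records by a matrix $C$, and the server clusters with $C^T\mathcal K(Z,Z)C$. Their analysis bounds the entrywise error, assuming a small factorization residual. They also ask how much noise is compatible with correct clustering.

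An additive bound cannot fully answer that question. Spectral clustering succeeds when the conductance of the $k$ clusters is small *relative to* the eigenvalue $\lambda_{k+1}$ [Peng et al., 2015]. Both numbers are tiny for elongated clusters.

For example, spread $n$ records evenly over two concentric circles of radii $Tr$ and $2Tr$. The degrees have order $n/T$ and $\lambda_3$ has order $T^{-2}$. If the kernel matrix is known up to operator-norm error $\sigma$, the usual perturbation argument requires $T\lesssim(n/\sigma)^{1/3}$. Yet each neighborhood contains more than $\sigma$ records until $T\approx n/\sigma$. Our results cover this larger range up to logarithmic factors, and they apply to locally dense data of any shape and dimension.

Our contributions are the following.

- We give a three-round private protocol that approximates the whole normalized Laplacian spectrum of the Gaussian graph with relative error, down to a chosen floor $\gamma$ (Theorem 3.2). The only data assumption is a lower bound on neighbor counts. Records that violate it may be omitted, and the guarantee then concerns the remaining graph.
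- Under the same assumption, we prove correct clustering when the ratio of conductance to $\lambda_{k+1}$ is small and $\lambda_{k+1}\gg\gamma$ (Theorem 3.3). For neighbors within one bandwidth, resolving eigenvalues of size $\gamma\le n^{-4}$ costs a factor $\exp(O(\sqrt{\ln(1/\gamma)}))$. An additive analysis pays $1/\gamma$.
- We prove a lower bound of the same form for equal-sized clients and $\delta\ll1/n$ (Theorem 3.4). In particular, the cost of a small eigengap is not polylogarithmic.

**Notations** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\otimes$ is the Kronecker product. $B(z,t)$ is a closed ball and $N(z,t)$ is the number of records in it. We write $a=(1\pm\eta)b$ for $|a-b|\le\eta b$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 2 Federated Spectral Clustering with Relative Error

Records $x_1,\dots,x_n\in\mathbb R^m$ are divided arbitrarily among $P$ clients. Rescale so that $r=1$, and put $K_{ij}=e^{-\|x_i-x_j\|^2/2}$, including the diagonal. For a symmetric nonnegative matrix $W$, define

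$$\mathcal E_W(f)=\tfrac12\sum_{i,j}W_{ij}(f(i)-f(j))^2,\qquad \|f\|_W^2=\sum_{i,j}W_{ij}f(i)^2 .$$

The normalized Laplacian eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are those of $\mathcal E_K$ relative to $\|\cdot\|_K^2$. They lie in $[0,1]$ because $K$ is positive semidefinite. Let $f_j$ be eigenvectors that are orthonormal for $\|\cdot\|_K$. The spectral embedding is $F_k(i)=(f_1(i),\dots,f_k(i))$.

We write $d_i=\sum_jK_{ij}\ge1$ and $\mathrm{vol}(S)=\sum_{i\in S}d_i$. The conductance of $S$ is $\mathcal E_K(\mathbf 1_S)/\mathrm{vol}(S)$.

In each round the server broadcasts a message and the clients reply. A protocol is **$(\varepsilon,\delta)$-private** if its entire transcript is $(\varepsilon,\delta)$-differentially private under replacement of one record. Thus $P=n$ is the local model and $P=1$ is the central model.

Unlike in FedSC, the server does not learn individual labels. It publishes functions that clients evaluate on their own records, as in the billboard model of Hsu et al. [2014].

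Throughout, $0<\varepsilon\le1$, $0<\delta,\eta\le1/2$ and $0<\gamma\le n^{-4}$. Set

$$\sigma=\frac{\sqrt{P\ln(2/\delta)}}{\varepsilon},\qquad \ell=2\sqrt{\ln(1/\gamma)},\qquad H=\ell/\eta,\qquad \tau=\gamma^2=e^{-\ell^2/2}.$$

Note that $\sigma\ge1$ and $\ell^2\ge16\ln n$.

**Definition 2.1** (Supported record). Record $i$ is *$C_0$-supported* if, for some $\theta\ge0$,
$$N(x_i,\theta)\ge\sigma H^{C_0}e^{C_0\ell\theta}.$$
The radius $\theta$ may depend on $i$ and need not be known.

Each round is one **noisy sum**. The server announces a vector-valued function. Each client evaluates it on its records, clips the values to the unit ball, and sends their sum. It adds independent Gaussian noise of variance $49\ln(2/\delta)/\varepsilon^2$ to each coordinate. The total therefore has noise of standard deviation $7\sigma$ per coordinate.

In the rest of this section, $\eta$ is below a small absolute constant, $n$ is above a large one, and $H\le n$. Appendix E removes these conventions. "With high probability" means with probability at least $1-n^{-2}$, given the conclusions of the preceding lemmas. Proofs of the lemmas and theorems are in the appendices.

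### 2.1 Stage I: Federated Similarity Reconstruction

**Step ① (no client messages).** A public random map $\Phi$ bounds the dimension and diameter of the data. Define
$$W(x,y)=e^{-\|x-y\|^2/2}+\tau.$$

**Lemma 2.2.** *The function $\ln W$ is $\ell$-Lipschitz in each argument. There is a data-independent random map $\Phi$ into the ball of radius $\Gamma=H^2$ in dimension $O(H^6)$ such that, with high probability, for all $i,j$,*
$$\|\Phi(x_i)-\Phi(x_j)\|\le2\|x_i-x_j\|,\qquad W(\Phi(x_i),\Phi(x_j))=(1\pm C\eta)(K_{ij}+\tau).$$

In Steps ②–⑥ and their proofs, $x_i$ stands for $\Phi(x_i)$. Published sets and functions are pulled back through $\Phi$.

**Step ② (round 1).** The server finds landmarks whose cells are well populated relative to their radii.

**Lemma 2.3** (Landmarks). *For every constant $\kappa\ge1$ there is a constant $C_1$ with the following property. One noisy sum produces landmarks $z_a$ and disjoint public cells $\Omega_a\subseteq B(z_a,\rho_a)$, where $\ell\rho_a$ is a positive integer. With high probability, the cells cover all $C_1$-supported records, and cell $a$ contains*
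$$n_a\ge\sigma Q_a^\kappa\quad\text{records, where}\quad Q_a=He^{\ell\rho_a}.$$

Let $V_a$ index the records in $\Omega_a$, and let $V=\bigcup_aV_a$. Since $n_a\le n$, every $\rho_a$ is at most $\ell$. Records outside $V$ contribute zero to later sums. From now on, all graphs have vertex set $V$.

**Step ③ (no client messages).** The server publishes a code $\psi_a:\Omega_a\to\mathbb R^{m_a}$ for each cell, and matrices $M_{ab}=M_{ba}^T$. For $i\in V_a$ and $j\in V_b$, write $\psi_i=\psi_a(x_i)$ and
$$\tilde K_{ij}=\psi_i^TM_{ab}\psi_j .$$
This is a factorization of the FedSC type in which each code occupies a single block.

**Lemma 2.4** (Local factorization). *There is an absolute constant $c_0\ge3$, independent of $\kappa$, such that the following holds with $U_a=Q_a^{c_0}$. One can draw codes with $m_a\le U_a$ and $\|\psi_a\|\le1$ so that, with high probability, for all $i\in V_a$ and $j\in V_b$,*

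$$\tilde K_{ij}=(1\pm C\eta)(K_{ij}+\tau),\tag{1}$$
$$\|M_{ab}\psi_j\|\le U_a\tilde K_{ij},\qquad \|M_{ab}\|\le U_aU_b\tilde K_{ij}.\tag{2}$$

The first bound in (2) does not involve $U_b$. This lets each cell absorb its own noise even when it is next to a much wider cell. We fix $\kappa=14c_0$, so that

$$n_a\ge\sigma U_a^{14},\qquad U_a\ge H^3\ge1/\eta.\tag{3}$$

### 2.2 Stage II: Spectral Clustering

**Step ④ (round 2).** Each record contributes $\psi_i$ in the block of its cell. The server obtains estimates $\hat\mu_a$ of $\sum_{i\in V_a}\psi_i$. For $x\in\Omega_a$, it publishes

$$\hat d(x)=\psi_a(x)^T\sum_bM_{ab}\hat\mu_b,\qquad D_a=\Big\|\sum_bM_{ab}\hat\mu_b\Big\|,\qquad \varphi(x)=\Big(1,\ \frac{D_a\,\psi_a(x)}{4U_a\hat d(x)}\Big).$$

**Step ⑤ (round 3).** Put $\varphi_i=\varphi(x_i)$. Each record contributes $\frac12\psi_i\otimes\varphi_i\otimes\varphi_i$ in its block. After doubling the sum, the server has estimates $\hat T_a$ of
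$$T_a=\sum_{i\in V_a}\psi_i\otimes\varphi_i\otimes\varphi_i.$$

**Step ⑥.** A coefficient vector $y=(y_a)_a$ defines the function $f_y(x)=y_a^T\varphi(x)$ on $\Omega_a$. Write $y_a=(y_a^0,y_a')$, where $y_a^0$ multiplies the constant coordinate. Let $e_0$ be the unit vector of that coordinate. Define

$$G_{ab}(Y)=\hat T_a^T(M_{ab}\otimes Y\otimes Y)\hat T_b,\qquad \mathcal R(y)=\sum_a\sigma U_a^6D_a\|y_a'\|^2,$$
$$\mathcal A(y)=\tfrac12\sum_{a,b}G_{ab}(y_ae_0^T-e_0y_b^T)+\mathcal R(y),\qquad \mathcal B(y)=\sum_{a,b}G_{ab}(y_ae_0^T)+\eta\mathcal R(y).$$

Without noise, the two sums equal $\mathcal E_{\tilde K}(f_y)$ and $\|f_y\|_{\tilde K}^2$. Even with noise, the $(a,b)$ term of $\mathcal A$ is unchanged when the same constant is added to $f_y$ on both cells. This invariance is what protects the small eigenvalues.

The server diagonalizes $\mathcal A$ relative to $\mathcal B$. Let $\hat\lambda_1\le\dots\le\hat\lambda_J$ be the eigenvalues below $1$. Let $\hat f_1,\dots,\hat f_J$ be the functions given by corresponding $\mathcal B$-orthonormal eigenvectors. For $j>J$, set $\hat\lambda_j=1$ and $\hat f_j=0$.

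**Step ⑦.** For $k\ge2$ clusters, the server publishes $\lceil C\ln k\rceil$ independent standard Gaussian vectors in $\mathbb R^k$. The label of $x$ is the sign pattern of their inner products with $\hat F_k(x)=(\hat f_1(x),\dots,\hat f_k(x))$.

### 2.3 Analysis of the Reconstructed Forms

Let $\tilde d_i=\sum_j\tilde K_{ij}$ and $\tilde\Pi_{ij}=\tilde K_{ij}/\tilde d_i$.

**Lemma 2.5.** *With high probability, both of the following hold.*

*(i) For every $y$,*
$$\mathcal A(y)=(1\pm C\eta)\big(\mathcal E_{\tilde K}(f_y)+\mathcal R(y)\big),\qquad \mathcal B(y)=(1\pm C\eta)\big(\|f_y\|_{\tilde K}^2+\eta\mathcal R(y)\big).$$
*In particular, $\mathcal B$ is positive definite.*

*(ii) There is a linear map $f\mapsto y$ on $\mathbb R^V$ such that*
$$\|f_y-\tilde\Pi f\|_{\tilde K}^2+\mathcal R(y)\le C\eta^4\mathcal E_{\tilde K}(f).$$

## 3 Privacy and Utility

### 3.1 Guarantees of the Protocol

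**Proposition 3.1.** *The protocol is $(\varepsilon,\delta)$-private on every input.*

Indeed, a record affects three adaptive Gaussian mechanisms, each of sensitivity at most $2$. Together they satisfy $\rho$-zero-concentrated differential privacy with $\rho=6\varepsilon^2/(49\ln(2/\delta))$. This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy [Bun and Steinke, 2016], and the first parameter is at most $\varepsilon$.

**Theorem 3.2** (Relative error of the spectrum). *There is an absolute constant $C_0$ with the following property. The protocol, run with accuracy parameter $c\eta$, uses three rounds and an expected $\mathrm{poly}(n,m)$ arithmetic operations. On every input, with probability at least $1-1/n$, the set $V$ contains all $C_0$-supported records and the Gaussian graph on $V$ satisfies the following.*

*(a) For every $j\le|V|$, $\ |\hat\lambda_j-\lambda_j|\le\eta\lambda_j+\gamma$.*

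*(b) For every $f=\sum_{j\le J}t_j\hat f_j$,*
$$\|f\|_K^2=(1\pm\eta)\sum_jt_j^2,\qquad \mathcal E_K(f)\le(1+\eta)\sum_j\hat\lambda_jt_j^2 .$$

*(c) For every $k<|V|$ with $\lambda_k<\lambda_{k+1}$, there is an orthogonal matrix $O$ such that*
$$\frac1k\sum_{i\in V}d_i\|\hat F_k(x_i)-OF_k(i)\|^2\le\frac{\eta\lambda_{k+1}+\gamma}{\lambda_{k+1}-\lambda_k}.$$

**Theorem 3.3** (Correct clustering). *Take $\eta=1/100$ and suppose all records are $C_0$-supported. Let $S_1,\dots,S_k$, with $2\le k<n$, partition the records into sets of conductance at most $\beta$. Put $\Upsilon=(\beta+\gamma)/\lambda_{k+1}$. With probability at least $0.99$, there are distinct labels $L_1,\dots,L_k$ such that*
$$\frac1k\sum_{l=1}^k\frac{\mathrm{vol}\{i\in S_l:\ x_i\text{ is not labeled }L_l\}}{\mathrm{vol}(S_l)}\le C\ln(k)\sqrt\Upsilon .$$
*If the right side is below $1/(kn^2)$, every record is labeled correctly.*

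### 3.2 The Privacy–Utility Trade-off

**Theorem 3.4** (Lower bound). *For every $\Upsilon_0\in(0,1)$ there is $c_*>0$ with the following property. Suppose each client holds $n/P$ records and $\delta\le c_*/n$. Let $\theta\ge0$, and let $\Delta$ be an integer with*
$$1\le\Delta\le c_*\min\Big\{n,\ \frac{\sqrt P}{\varepsilon}e^{3\ell\theta/8}\Big\}.$$
*Consider any $(\varepsilon,\delta)$-private protocol, with any number of rounds, that publishes a labeling function. There is a data set on the real line such that:*

1. *every record has at least $\Delta$ records within distance $\theta$;*
2. *the records split into two clusters of conductance at most $\beta$, where $\beta+\gamma\le\Upsilon_0\lambda_3$;*
3. *with probability at least $0.1$, every assignment of distinct labels to the two clusters leaves at least $n/4$ records and $1/16$ of the total volume mislabeled.*

Let $\Delta^*$ be the least number of neighbors within distance $\theta$ that permits the guarantee of Theorem 3.3. For equal-sized clients and $\delta\le c/n$, Theorems 3.3 and 3.4 give

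$$c\min\Big\{n,\frac{\sqrt P}{\varepsilon}e^{3\ell\theta/8}\Big\}\ \le\ \Delta^*\ \le\ \frac{\sqrt{P\ln(2/\delta)}}{\varepsilon}\,\ell^{C}e^{C\ell\theta}.\tag{4}$$

Suppose also that $\gamma$ and $\delta$ are inverse polynomials in $n$, and that $\sqrt P/\varepsilon\le n^{1-\Omega(1)}$. The overhead over $\sqrt P/\varepsilon$ is then $\exp(\Theta(\sqrt{\ln n}))$ at $\theta=1$. It is $n^{o(1)}$ exactly when $\theta=o(\sqrt{\ln n})$.

In this regime the assumption is close to a minimum-degree condition. A record of degree $d$ at bandwidth $r/s$ has at least $d-1$ records within distance $r\sqrt{2\ln n}/s$. For $s\ge1$, it therefore suffices that all degrees at bandwidth $r/s$ exceed $\sigma\,n^{O(1/s)}\,\mathrm{polylog}(n)$.

## 4 Related Work

**Private spectral methods.** FedSC [Qiao et al., 2023] and its Nyström-based successor [Qiao et al., 2024] reconstruct similarities from shared landmarks with additive error bounds. Private PCA and its federated versions [Dwork et al., 2014; Hardt and Price, 2014; Guo et al., 2021] recover eigenvectors when an absolute eigengap exceeds the noise. Marchis et al. [2026] study node-private community estimation in stochastic block models. Qiu and Yi [2025] study private DBSCAN, which does not approximate a spectrum.

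**Private graph approximation.** Liu et al. [2023], Aamand et al. [2025] and Fan et al. [2026] protect one edge on a public vertex set, with a trusted curator. Aamand et al. use dense pieces of a graph so that multiplicative error absorbs noise. We follow that principle in a setting where a record determines a whole vertex and no party knows the graph. We know of no earlier relative-error guarantee for the Laplacian spectrum of a Gaussian graph under record-level privacy.

**Techniques.** Several of our ingredients are known.

- Random Fourier features are due to Rahimi and Recht [2007]. Lemma 2.2 is a variant of the relative-error embedding of Chen and Phillips [2017].
- Private kernel sums through feature maps appear in Wagner et al. [2023], who also privatize the local expansions of Greengard and Strain [1991] in low dimension. Their errors are additive.
- Noisy centroids of hash buckets come from Nissim and Stemmer [2018].
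- Alman et al. [2020] use multiplicative regularity of kernels for nonprivate sparsification.
- Step ⑦ uses the hash of Charikar [2002], with a subspace argument in the style of Peng et al. [2015].
- The lower bound uses an inequality of Jayram [2009], in the manner of Braverman et al. [2016] and Joseph et al. [2019].

The new components are the certified cells of variable radius, the one-sided bound in (2), and the noisy quadratic forms of Lemma 2.5.

## 5 Conclusion

For the Gaussian kernel, local density permits private spectral approximation with relative error in three rounds. Under the conditions stated there, (4) determines the required density up to logarithmic factors and the constant in the exponent.

The result is theoretical. The constants are not optimized, messages have polynomial length, and we report no experiments. We treat the full Gaussian graph, not its nearest-neighbor sparsification. We do not know whether fewer than three rounds suffice.

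## A Proof for Lemma 2.2

The derivative of $\ln(e^{-t^2/2}+\tau)$ has absolute value $te^{-t^2/2}/(e^{-t^2/2}+\tau)$. For $t\le\ell$ this is at most $t$. For $t\ge\ell$ it is at most $te^{-t^2/2}/\tau\le\ell$. This proves the Lipschitz claim.

Draw $m'=\lceil CH^6\rceil$ standard Gaussian vectors $g_q$, and set
$$\Phi(x)=\frac{\Gamma}{\sqrt{m'}}\big(\cos(g_q^Tx/\Gamma),\ \sin(g_q^Tx/\Gamma)\big)_{q\le m'}.$$

Consider a pair at distance $t$, with image distance $t'$. Then $t'^2$ is the average of $m'$ independent copies of $2\Gamma^2(1-\cos(tg/\Gamma))$, where $g$ is standard normal. This variable lies in $[0,\min\{t^2g^2,4\Gamma^2\}]$ and has mean
$$\mu(t)=2\Gamma^2(1-e^{-t^2/2\Gamma^2})\ge c\min\{t^2,\Gamma^2\}.$$
Its subexponential norm is therefore at most $C\mu(t)$. By Bernstein's inequality and a union bound, $t'^2=(1\pm\eta/\ell^2)\mu(t)$ for all pairs with high probability.

The function $\mu$ is increasing and satisfies $t^2-t^4/(4\Gamma^2)\le\mu(t)\le t^2$. Hence $t'\le2t$. If $t\le2\ell$, then $|t'^2-t^2|\le5\eta$. If $t>2\ell$, then $t'^2\ge3\ell^2$, so both Gaussian values are at most $\tau^3\le\eta\tau$. The claimed approximation follows in both cases. ∎

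## B Proof for Lemma 2.3

Constants in this appendix may depend on $\kappa$. Put $\alpha_0=20\kappa\ell$. The query concatenates two independently drawn parts: one proposes centers, and the other certifies counts. Its norm is at most $H^C$. After scaling it into the unit ball and back, the noise has standard deviation at most $\sigma H^C$ per coordinate.

### Candidates

Take a Poisson number of random hyperplanes, with uniform unit normals and offsets uniform in $[-\Gamma,\Gamma]$. One hyperplane separates two points of $B(0,\Gamma)$ with probability proportional to their distance. Choose the Poisson mean so that points at distance $t$ have the same sign pattern with probability $e^{-10\alpha_0t}$. Map the sign patterns to $[n]$ by a pairwise independent hash.

Draw $n$ independent functions $h_1,\dots,h_n$ of this kind. In table $q$, record $x$ contributes $q^{-1/2}(1,x)$ to bucket $h_q(x)$. This part of the query has squared norm at most $(1+\ln n)(1+\Gamma^2)$. The *candidates* are the $n^2$ noisy bucket centroids, projected onto $B(0,\Gamma)$.

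### Certificates

For a candidate $z$, put $t_j=\|z-x_j\|\le2\Gamma$ and $s_j=t_j+1/\ell$. Define
$$S(z;\alpha,\mu)=\sum_{j=1}^ne^{-\alpha t_j}\Big(1-\frac{4(s_j-\mu)^2}{\mu^2}\Big).$$
Here $\alpha$ ranges over a grid in $[\alpha_0,2\alpha_0]$ of spacing $1/(4\Gamma)$. The parameter $\mu$ ranges over multiples of $1/(10\ell)$ in $[1/\ell,3\Gamma]$.

As a function of $u=\alpha t_j$, each summand is a linear combination, with bounded coefficients, of
$$e^{-u},\qquad(1+u)e^{-u},\qquad(1+u+u^2/3)e^{-u}.$$
These are Matérn kernels and are positive definite in every dimension. For each kernel and each $\alpha$, the query includes a unit-norm Fourier feature vector with $n^2$ random frequencies.

The inner product of the noisy sum with the features of $z$ estimates the corresponding kernel sum. The candidates are independent of these frequencies and these noise coordinates. Hoeffding's inequality, the Gaussian tail bound and a union bound give estimates with
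$$|\hat S-S|\le\Lambda:=\sigma H^C$$
for all candidates and grid points, except with probability $n^{-3}$. Enlarge the constant so that $\Lambda\ge e^{20\kappa}\sigma H^\kappa$.

For $R$ a positive multiple of $1/\ell$, *accept* the ball $B(z,R)$ if some grid pair with $2\mu\le R$ satisfies
$$\hat S(z;\alpha,\mu)\ge2\Lambda e^{\alpha_0(R-2\mu)/4}.$$

### Accepted balls are well populated

A summand of $S$ is positive only if $\mu/2<s_j<3\mu/2$. In that case $t_j\le R$, and the summand is at most $e^{20\kappa-\alpha_0\mu/2}$. Acceptance implies $S\ge\Lambda e^{\alpha_0(R-2\mu)/4}$. Therefore

$$N(z,R)\ge e^{-20\kappa}\Lambda e^{\alpha_0R/4}\ge\sigma(He^{3\ell R})^\kappa.\tag{5}$$

### Some certificate is large

Fix $z$. Let $\bar s(\alpha)$ and $v(\alpha)$ be the mean and variance of $s_j$ under the distribution $\pi_\alpha(j)\propto e^{-\alpha t_j}$. Then $(1/\bar s)'=v/\bar s^2$ and $0<1/\bar s\le\ell$. Integration over $[\alpha_0,2\alpha_0]$ shows that $v(\alpha^*)\le\bar s(\alpha^*)^2/20$ for some $\alpha^*$ in this interval.

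Choose a grid point $\alpha$ within $1/(4\Gamma)$ of $\alpha^*$, so that $\pi_\alpha\le2\pi_{\alpha^*}$. Round $\bar s(\alpha^*)$ up to a grid point $\mu$. Then
$$\mathbb E_{\pi_\alpha}(s_j-\mu)^2\le2\big(\tfrac1{20}+\tfrac1{100}\big)\mu^2\le\mu^2/8.$$
For this pair,

$$S(z;\alpha,\mu)\ge\tfrac12\sum_je^{-2\alpha_0t_j}.\tag{6}$$

### Supported records are covered

Let $x$ be $C_1$-supported at radius $\theta$. Put
$$\Delta=N(x,\theta),\qquad p=e^{-10\alpha_0\theta},\qquad \Lambda_1=6e^{50\kappa}\Lambda.$$
Let $\rho$ be the largest radius with $N(x,\rho)\ge\Lambda_1e^{5\alpha_0\rho}$. For large $C_1$ it exists and is at least $\theta$.

In one table, the expected number of records in the bucket of $x$ that lie beyond distance $\rho$ is at most
$$1+\int_\rho^\infty10\alpha_0e^{-10\alpha_0t}N(x,t)\,dt\le3\Lambda_1 .$$
Also, the expected fraction of the records of $B(x,\theta)$ in this bucket is at least $p$. That fraction is therefore at least $p/2$ with probability at least $p/2$.

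By Markov's inequality, with probability at least $p/4$ the bucket has at least $p\Delta/2$ records, of which at most $12\Lambda_1/p$ lie beyond distance $\rho$. Except with probability $n^{-4}$, this happens in one of the first $\lceil\ell^2/p\rceil$ tables. There are enough tables, since $\lceil\ell^2/p\rceil\le\Delta\le n$.

The true centroid of this bucket is within $\rho+48\Gamma\Lambda_1/(p^2\Delta)$ of $x$. All noise coordinates are at most $\sigma H^C$, except with probability $n^{-3}$. The noise then moves the centroid by at most $\sigma H^Cp^{-3/2}/\Delta$. For large $C_1$, we obtain a candidate $z$ with
$$\|z-x\|\le\rho+1/\ell.$$

For this candidate, (6) provides a grid pair with
$$S(z;\alpha,\mu)\ge\tfrac12N(x,\rho)e^{-2\alpha_0(2\rho+1/\ell)}\ge3\Lambda e^{\alpha_0\rho+10\kappa}.$$
Round $2\mu+\rho+1/\ell$ up to a multiple $R$ of $1/\ell$. Then $\alpha_0(R-2\mu)/4\le\alpha_0\rho+10\kappa$. Hence $B(z,R)$ is accepted, and it contains $x$.

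### Cells

Scan the accepted balls in order of decreasing radius, and keep each one that is disjoint from all those already kept. Call the kept balls $B(z_a,R_a)$, and set $\rho_a=3R_a$. The balls $B(z_a,\rho_a)$ cover all accepted balls.

Assign each kept ball to its own cell. Assign every other covered point to the first enlarged ball that contains it. The count now follows from (5). The failure probabilities sum to at most $n^{-2}$. ∎

## C Proof for Lemma 2.4

### Features for exponentials

Put $q_a=\ell\rho_a$. For each integer $1\le q\le\max_aq_a$, draw $N_q=\lceil H^2e^{25q}\rceil$ standard Gaussian vectors $g$. Let $\chi_q(u)$ be the unit vector with coordinates $N_q^{-1/2}(\cos g^Tu,\sin g^Tu)$. With $s=\ell^2/q$, define
$$\xi_q(u)=e^{s\|u\|^2/2}\chi_q(\sqrt s\,u),\qquad \xi_q'(p)=e^{\|p\|^2/2s}\chi_q(p/\sqrt s).$$
Then $\mathbb E\,\xi_q(u)^T\xi_q'(p)=e^{u^Tp}$.

If $\|u\|\le q/\ell$ and $\|p\|\le4\ell$, then
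$$\|\xi_q(u)\|\le e^{q/2},\qquad\|\xi'_q(p)\|\le e^{8q},\qquad e^{u^Tp}\ge e^{-4q}.$$
For each such fixed pair, Hoeffding's inequality gives

$$\xi_q(u)^T\xi_q'(p)=(1\pm\eta)e^{u^Tp}\tag{7}$$

except with probability $2e^{-\ell^2/2}\le2n^{-8}$. We use (7) for $O(n^2)$ pairs, all fixed before the features are drawn.

### The factorization

For $x=z_a+u\in\Omega_a$, define
$$\Psi_a(x)=1\ \oplus\ e^{-\|u\|^2/2}\,\xi_{q_a}(u)\otimes\big(\xi_{q_a}(u)\oplus\xi_1'(u)\oplus\dots\oplus\xi'_{q_a}(u)\big).$$
Its norm and dimension are at most $Q_a^{C}$. Let $\psi_a=Q_a^{-C}\Psi_a$.

Order the cells by radius and consider $a\le b$. Write $x_i=z_a+u$, $x_j=z_b+v$ and $w=z_a-z_b$. We construct a matrix $M'_{ab}$ acting on the unscaled features.

If $\|w\|>4\ell$, its only nonzero entry is $\tau$, between the two constant coordinates. This gives (1), since $\|x_i-x_j\|\ge2\ell$.

Otherwise we use the identity
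$$e^{-\|x_i-x_j\|^2/2}=e^{-(\|w\|^2+\|u\|^2+\|v\|^2)/2}\,e^{-u^Tw}\,e^{v^Tw}\,e^{u^Tv}.$$
Replace its last three factors by
$$\xi_{q_a}(u)^T\xi'_{q_a}(-w),\qquad \xi_{q_b}(v)^T\xi'_{q_b}(w),\qquad \xi_{q_a}(u)^T\xi'_{q_a}(v),$$
and add $\tau$. The result is $\Psi_a(x_i)^TM'_{ab}\Psi_b(x_j)$, where
$$M'_{ab}=\tau\ \oplus\ e^{-\|w\|^2/2}\big(\xi'_{q_a}(-w)\,\xi'_{q_b}(w)^T\big)\otimes I_{ab}.$$
Here $I_{ab}$ is the partial identity that matches the block $\xi_{q_a}(u)$ to the block $\xi'_{q_a}(v)$. Equation (7) and Lemma 2.2 give (1).

### The norm bounds

By (7),
$$e^{-(\|w\|^2+\|v\|^2)/2}\,\xi_{q_b}(v)^T\xi'_{q_b}(w)=(1\pm\eta)e^{-\|z_a-x_j\|^2/2}.$$
The analogous identity holds for $x_i$ and $z_b$. In both cases of the construction, it follows that
$$\|M'_{ab}\Psi_b(x_j)\|\le2e^{16q_a}W(z_a,x_j),\qquad \|M_{ab}'^T\Psi_a(x_i)\|\le2e^{9q_b}W(x_i,z_b),$$
$$\|M'_{ab}\|\le e^{8q_a+8q_b}W(z_a,z_b).$$

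By Lemma 2.2, replacing $z_a$ by $x_i$ changes $W$ by a factor of at most $e^{q_a}$. Replacing $z_b$ by $x_j$ changes it by at most $e^{q_b}$.

Set $M_{ab}=Q_a^CQ_b^CM'_{ab}$, with the exponent used to normalize the codes. For $a<b$, set $M_{ba}=M_{ab}^T$. Replace each $M_{aa}$ by its symmetric part, which preserves the bounds. This proves (2) for a sufficiently large absolute $c_0$. ∎

## D Proof for Lemma 2.5

With high probability, all noise coordinates in rounds 2 and 3 are at most $7\sigma\ell$ in absolute value. The noise vectors $\nu_a$ in $\hat\mu_a$ and $E_a$ in $\hat T_a$ then have norm at most $\sigma U_a^3$. By (3),
$$\omega_a:=\sigma U_a^4/n_a\le\eta^2.$$

### Degrees

For $i\in V_a$ and $j\in V_b$, put $\hat\psi_j=\psi_j+\nu_b/n_b$ and $\hat K_{ij}=\psi_i^TM_{ab}\hat\psi_j$. The bounds (2) give

$$\hat K_{ij}=(1\pm\eta^2)\tilde K_{ij},\qquad\|M_{ab}\hat\psi_j\|\le2U_a\tilde K_{ij}.\tag{8}$$

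Since $\hat d(x_i)=\sum_j\hat K_{ij}$ and $\|\psi_i\|\le1$, we obtain

$$\tilde d_i/2\le\hat d(x_i)\le D_a\le2U_a\tilde d_i\le4U_a\hat d(x_i).\tag{9}$$

The nonconstant part of $\varphi_i$ therefore has norm at most $1$. No clipping occurs in round 3, so $\hat T_a=T_a+E_a$. Moreover, $|f_y(x_i)-y_a^0|\le\|y_a'\|$.

### Part (i)

Let $Y$ be either $y_ae_0^T-e_0y_b^T$ or $y_ae_0^T$. Put $g_{ij}=\varphi_i^TY\varphi_j$, which equals $f_y(x_i)-f_y(x_j)$ or $f_y(x_i)$, respectively. In both cases, for all $i\in V_a$ and $j\in V_b$,
$$\|Y\varphi_j\|\le|g_{ij}|+2\|y'_a\|,\qquad \|Y^T\varphi_i\|\le|g_{ij}|+2\|y'_b\|,$$
$$\|Y\|\le|g_{ij}|+2\|y_a'\|+2\|y_b'\|.$$

Write $X=M_{ab}\otimes Y\otimes Y$. Sums over $i,j$ below range over $V_a\times V_b$. The noiseless term is $T_a^TXT_b=\sum_{i,j}\tilde K_{ij}g_{ij}^2$.

For the first noise term, apply (2) and average over $i\in V_a$:
$$|E_a^TXT_b|\le\|E_a\|\sum_j\|M_{ab}\psi_j\|\,\|Y\varphi_j\|^2\le\omega_a\sum_{i,j}\tilde K_{ij}\big(|g_{ij}|+2\|y_a'\|\big)^2 .$$
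The symmetric bound holds for $T_a^TXE_b$. Averaging over both indices gives
$$|E_a^TXE_b|\le\omega_a\omega_b\sum_{i,j}\tilde K_{ij}\big(|g_{ij}|+2\|y_a'\|+2\|y_b'\|\big)^2 .$$

The total error in $G_{ab}(Y)$ is thus at most
$$C\sum_{i,j}\tilde K_{ij}\big(\eta^2g_{ij}^2+\omega_a\|y_a'\|^2+\omega_b\|y_b'\|^2\big).$$
Now sum over $a,b$. By (9), the last two terms contribute at most
$$C\sum_a\sigma U_a^4D_a\|y_a'\|^2\le C\eta^2\mathcal R(y).$$
This proves both estimates in (i). If $\mathcal R(y)=0$ and $f_y$ vanishes on the records, then $y=0$, because the cells are nonempty. Hence $\mathcal B$ is positive definite.

### Part (ii)

Given $f$, define the linear map
$$y_a^0=\frac1{n_a}\sum_{i\in V_a}f(i),\qquad y_a'=\frac{4U_a}{D_a}\sum_b\sum_{j\in V_b}M_{ab}\hat\psi_j\,\big(f(j)-y_a^0\big).$$
Then $f_y=\hat\Pi f$ on the records, where $\hat\Pi_{ij}=\hat K_{ij}/\hat d(x_i)=(1\pm3\eta^2)\tilde\Pi_{ij}$.

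Put $\mathcal E_i=\sum_j\tilde K_{ij}(f(j)-f(i))^2$, so that $\sum_i\mathcal E_i=2\mathcal E_{\tilde K}(f)$. Both $\hat\Pi$ and $\tilde\Pi$ have row sums one, so
$$(\hat\Pi f-\tilde\Pi f)(i)=\sum_j(\hat\Pi_{ij}-\tilde\Pi_{ij})(f(j)-f(i)).$$
Cauchy–Schwarz gives $\|f_y-\tilde\Pi f\|_{\tilde K}^2\le9\eta^4\sum_i\mathcal E_i$.

To bound $y_a'$, write $f(j)-y_a^0$ as the average of $f(j)-f(i)$ over $i\in V_a$. Convexity, (8), Cauchy–Schwarz and (9) yield
$$\|y_a'\|^2\le\frac{64U_a^4}{n_aD_a^2}\sum_{i\in V_a}\tilde d_i\mathcal E_i\le\frac{128U_a^4}{n_aD_a}\sum_{i\in V_a}\mathcal E_i .$$
By (3), $\mathcal R(y)\le128\eta^4\sum_i\mathcal E_i$. ∎

## E Proof for Theorem 3.2

If $\sigma H^{C_0}>n$, no record is supported, and the protocol outputs no cells. Otherwise a large $C_0$ ensures the conventions of Section 2, together with $n\tau\le\eta$ and $Cn\tau\le\gamma$.

We prove the estimates with $C\eta$ in place of $\eta$. Running the protocol with $c\eta$ then gives the statement, after $C_0$ is enlarged.

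All dimensions and grids are polynomial in $n$. The server aborts if $\sum_aQ_a^\kappa>n$, which happens only when Lemma 2.3 fails. This gives the running time.

The four lemmas hold together with probability at least $1-1/n$. Since $\Phi$ at most doubles distances, a $C_0$-supported record is $C_1$-supported after Step ①, and so belongs to $V$.

By (1) and $d_i\ge1$, every $f$ satisfies

$$\|f\|_{\tilde K}^2=(1\pm C\eta)\|f\|_K^2,\qquad (1-C\eta)\mathcal E_K(f)\le\mathcal E_{\tilde K}(f)\le(1+C\eta)\big(\mathcal E_K(f)+n\tau\|f\|_K^2\big).\tag{10}$$

**Part (b).** On the span of the first $J$ generalized eigenvectors, Lemma 2.5(i) gives $\mathcal R\le2\mathcal A\le2\mathcal B$. Together with (10), the same lemma then gives
$$\|f_y\|_K^2=(1\pm C\eta)\mathcal B(y),\qquad \mathcal E_K(f_y)\le(1+C\eta)\mathcal A(y).$$

**Part (a).** Part (b) and the min–max principle give $\lambda_j\le(1+C\eta)\hat\lambda_j$ for $j\le J$. For $j>J$ we have $\lambda_j\le1=\hat\lambda_j$.

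For the other direction, let $\tilde\lambda_j$ be the eigenvalues associated with $\tilde K$. By (10), $\tilde\lambda_j\le(1+C\eta)(\lambda_j+n\tau)$. It suffices to show that $\hat\lambda_j\le(1+C\eta)\tilde\lambda_j$. This is immediate if $\tilde\lambda_j>1-\eta$.

Otherwise, let $g$ lie in the span of the first $j$ eigenvectors for $\tilde K$. On this span the eigenvalues of $\tilde\Pi$ are at least $\eta$. Hence $g=\tilde\Pi f$ for a unique $f$ in the span, and $\mathcal E_{\tilde K}(f)\le\eta^{-2}\mathcal E_{\tilde K}(g)$. Lemma 2.5(ii) provides $y$, linear in $g$, with
$$\|f_y-g\|_{\tilde K}^2+\mathcal R(y)\le C\eta^2\mathcal E_{\tilde K}(g).$$

Since $\mathcal E_{\tilde K}\le2\|\cdot\|^2_{\tilde K}$, the triangle inequality and Lemma 2.5(i) give
$$\mathcal A(y)\le(1+C\eta)\mathcal E_{\tilde K}(g),\qquad\mathcal B(y)\ge(1-C\eta)\|g\|_{\tilde K}^2.$$
The vectors $y$ thus form a $j$-dimensional space on which $\mathcal A\le(1+C\eta)\tilde\lambda_j\mathcal B$. The min–max principle completes the proof of (a).

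**Part (c).** First let $k\le J$. By (b), the Gram matrix $G$ of $\hat f_1,\dots,\hat f_k$ satisfies $\|G-I\|\le C\eta$. Multiplication by $G^{-1/2}$ gives orthonormal functions $g_1,\dots,g_k$. By the estimates just proved,
$$\sum_j\|g_j-\hat f_j\|_K^2\le Ck\eta^2,\qquad\sum_j\mathcal E_K(g_j)\le\sum_{j\le k}\lambda_j+Ck(\eta\lambda_k+n\tau).$$

Let $p_l\in[0,1]$ be the squared norm of the projection of $f_l$ onto their span. Put $s=\sum_{l>k}p_l$. Since $\sum_lp_l=k$,
$$\sum_j\mathcal E_K(g_j)=\sum_l\lambda_lp_l\ge\sum_{l\le k}\lambda_l+(\lambda_{k+1}-\lambda_k)s .$$

The number $s$ is the sum of the squared sines of the principal angles between this span and the span of $f_1,\dots,f_k$. A suitable orthogonal transformation therefore aligns the two bases with squared error at most $2s$. The left side of (c) is at most
$$\frac{Cs}{k}+C\eta^2\le C\,\frac{\eta\lambda_{k+1}+n\tau}{\lambda_{k+1}-\lambda_k}.$$

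If $k>J$, part (a) gives $\lambda_k\ge1-C\eta$. The last fraction is then at least a positive constant, while the left side of (c) is at most $5$. The same bound follows. ∎

## F Proof for Theorem 3.3

We may assume that $\Upsilon$ is below a small constant, since otherwise the bound is trivial. Condition on the conclusion of Theorem 3.2.

Every linear combination of the cluster indicators has Rayleigh quotient at most $2\beta$. Hence $\lambda_k\le2\beta$, and Theorem 3.2(a) gives $k\le J$. By part (b), every function in the span of $\hat f_1,\dots,\hat f_k$ has Rayleigh quotient at most $C(\beta+\gamma)$.

Both spans have dimension $k$. Each makes largest principal angle at most $C\sqrt\Upsilon$ with the span of $f_1,\dots,f_k$. They therefore make such an angle with each other.

Let $p_l$ be the degree-weighted mean of $\hat F_k$ on $S_l$. Then
$$\sum_l\sum_{i\in S_l}d_i\|\hat F_k(x_i)-p_l\|^2\le Ck\Upsilon,\qquad\Big\|\sum_l\mathrm{vol}(S_l)p_lp_l^T-I\Big\|\le0.1 .$$
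The square matrix $X$ with rows $\sqrt{\mathrm{vol}(S_l)}\,p_l^T$ thus satisfies $\|XX^T-I\|\le0.1$. In particular, $\mathrm{vol}(S_l)\|p_l\|^2\ge0.9$, and the angles between distinct $p_l$ exceed $\pi/3$.

A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. With $b=\lceil C\ln k\rceil$ hyperplanes, the sign patterns $L_l$ of the $p_l$ are distinct except with probability $k^2(2/3)^b\le0.001$.

A record $i\in S_l$ receives a pattern other than $L_l$ with probability at most $b\|\hat F_k(x_i)-p_l\|/\|p_l\|$. By Cauchy–Schwarz, the average in the theorem has expectation at most $Cb\sqrt\Upsilon$. Markov's inequality proves the bound.

The last assertion follows from $d_i\ge1$ and $\mathrm{vol}(S_l)\le n^2$. ∎

## G Proof for Theorem 3.4

### Two scenarios

The hypothesis forces $n\ge1/c_*$, so $n$ may be assumed large. Put
$$L=\ell/2,\qquad w=e^{-L^2/2}=\sqrt\gamma\le n^{-2},\qquad t=\min\{\theta,L/2\},\qquad g=e^{Lt-t^2/2}.$$

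Place $\lceil n/4\rceil$ records at each of $-2L,0,2L$, and $\Delta$ records at each of $-L,L$. Designate $\lfloor n/8\rfloor$ further records as *free*, and place the rest at $0$.

In scenario $+$, each free record lies at $0$, $L-t$ or $L+t$, with at least $s\ge1$ at each of the last two sites. Scenario $-$ is the mirror image. Item 1 holds in both scenarios.

### The clusters

In scenario $+$, split the records into negative and nonnegative ones. Both sides have volume at least $n^2/16$. The cut has weight at most $\Delta nw+n^2w^4\le2\Delta nw$. We may therefore take $\beta=32\Delta w/n$, which gives
$$\beta+\gamma\le33\Delta w/n.$$

If $\lambda_3=1$, item 2 follows. Otherwise the first three eigenvectors are constant on coincident records. Their span contains a nonzero $f$ that vanishes at $-2L$ and at $0$.

View the sites as an electrical network whose conductances are the total kernel weights. By Cauchy–Schwarz, $f(u)^2$ is at most $\mathcal E_K(f)$ times the resistance of any path from $0$ to $u$.

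- The site $-L$ has volume at most $2\Delta^2$. Its edge to $0$ has resistance at most $4/(\Delta nw)$.
- The positive sites have total volume at most $n^2$. The path $0,\ L-t,\ L,\ L+t,\ 2L$ has resistance at most $8/(nswg)+2/(\Delta w^{1/4})$.

Since $\mathcal E_K(f)\le\lambda_3\|f\|_K^2$, these bounds give

$$\frac{\beta+\gamma}{\lambda_3}\le33\Big(\frac{8\Delta^2}{n^2}+\frac{8\Delta}{sg}+2nw^{3/4}\Big).\tag{11}$$

If $t=\theta$, then $g\ge e^{3\ell\theta/8}$. Otherwise $g=w^{-3/4}\ge n$. Hence, whenever

$$s\ge c\min\{n,\sqrt P/\varepsilon\},\tag{12}$$

the right side of (11) is at most $\Upsilon_0$ for small enough $c_*$. This proves item 2.

Let $A_+$ be the event that $0$ and $2L$ receive the same label and $-2L$ receives a different one. Let $A_-$ be the mirror event. These are disjoint events of the transcript.

If $A_\pm$ fails in scenario $\pm$, one of the three large sites is mislabeled under every assignment of distinct labels. That site has at least $n/4$ records and at least $1/16$ of the total volume. It remains to find a data set that satisfies (12) and on which this failure has probability at least $0.1$.

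### Indistinguishability

Suppose first that $\sqrt P/\varepsilon$ is below an absolute constant $C_2$. Take $s=1$, using only two free records. The two data sets differ in two records. If both failure probabilities are at most $q$, group privacy gives $1-q\le e^2q+4\delta$. Hence $q\ge0.1$.

Otherwise let $p=c_1\min\{1,\sqrt P/(\varepsilon n)\}$, for a small absolute constant $c_1$. Independently place each free record at $0$ with probability $1-p$, and at each of its two other sites with probability $p/2$. For large $C_2$, Chebyshev's inequality shows that $s\ge1$ and (12) hold with probability at least $0.99$.

Switch the distribution of one free record from scenario $-$ to scenario $+$. For any transcript event, let $a_0$, $a_-$ and $a_+$ be its probabilities when this record is at $0$, near $-L$ and near $L$, respectively. Privacy gives $a_+\le e^\varepsilon\min\{a_0,a_-\}+\delta$. Hence
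$$(1-p)a_0+pa_+\le(1+2p\varepsilon)\big((1-p)a_0+pa_-\big)+p\delta .$$
The same holds with the signs exchanged.

Switching all the records of one client therefore gives $(\varepsilon',\delta')$-indistinguishable transcripts, where
$$\varepsilon'=2p\varepsilon n/P\le2c_1/\sqrt P,\qquad\delta'=3n\delta/P.$$
Their squared Hellinger distance is at most $C(\varepsilon'^2+\delta')$. To see this, truncate each density at $e^{\varepsilon'}$ times the other, which removes mass at most $\delta'$.

We now use the following inequality of Jayram [2009], in the form applied by Braverman et al. [2016]. It relies only on the product form of the transcript likelihood. Suppose the clients draw their inputs independently, client $j$ using one of two distributions according to a bit $b_j$. Let $\mathbb P_b$ be the transcript law of an interactive protocol, and let $h$ denote Hellinger distance. Then
$$h^2(\mathbb P_{\mathbf 0},\mathbb P_{\mathbf 1})\le C\sum_{j=1}^Ph^2(\mathbb P_{\mathbf 0},\mathbb P_{e_j}),$$
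where $e_j$ has a single one in position $j$.

For our two scenarios, the right side is at most $C(c_1^2+n\delta)$. With $c_1$ and $c_*$ small, their transcript laws are within total variation distance $0.1$.

Because $A_+$ and $A_-$ are disjoint, one scenario has failure probability at least $0.45$. Discard the data sets that violate $s\ge1$ or (12), which have total probability at most $0.01$. Some remaining data set has failure probability at least $0.4$. This proves item 3. ∎
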